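# Monotone DNF Formulas and the Symmetric Difference

Claude

*Autonomous unpublished manuscript*

**Keywords:** Exact identification, monotone DNF, membership queries, equivalence queries

**Abstract.** We give a simpler proof of Angluin's theorem that monotone DNF formulas can be exactly identified in polynomial time from equivalence and membership queries, with the original bounds on both types of query. The proof shows directly that one pass over a counterexample leaves a term belonging to exactly one of the hypothesis and the target. It uses no prime implicants, minimal assignments, or reduced forms, and it does not distinguish positive from negative counterexamples. The same argument covers an arbitrary initial hypothesis and a bounded number of wrong replies.

## 1. Introduction

A counterexample tells a learner that its formula is wrong, but not which term to change. Angluin (1988, Theorem 1), adapting a method of Valiant (1984), showed that for monotone DNF formulas membership queries can supply the missing information. Her paper treats several domains. We take this as its main theorem, since it is the one she singles out as a main result.

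Fix variables $x_1, \ldots, x_n$. We identify an assignment with the set of variables it makes true, a monotone term with the set of its variables, and a monotone DNF formula with the set of its terms. Thus *a formula is true on $A$ exactly when $A$ contains one of its terms.* The empty formula, the empty term, and redundant terms are all allowed.

The learner knows $n$ and seeks a formula equivalent to an unknown target $\phi_*$. A *counterexample* to a hypothesis $\phi$ is an assignment on which $\phi$ and $\phi_*$ disagree. Two types of query are available.

- *Membership.* The learner names an assignment and is told the value of $\phi_*$ on it.
- *Equivalence.* The learner names a monotone DNF formula $\phi$. It receives an arbitrary counterexample if there is one, and *yes* if there is none.

We write $\oplus$ for the symmetric difference of sets. In particular, $\phi \oplus \phi_*$ is the set of *terms* that occur in exactly one of the two formulas.

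### 1.1 An example

Let $\phi_* = x_1x_2 + x_3$ and $\phi = x_1 + x_3$, over four variables. The counterexample $\{x_1, x_4\}$ ceases to be a counterexample if we delete $x_1$, but not if we delete $x_4$. What remains, $\{x_1\}$, is the term that $\phi$ should lose.

Once that term is gone, $\{x_1, x_2, x_4\}$ is a counterexample. It shrinks in the same way to $\{x_1, x_2\}$, the term that $\phi$ should gain.

## 2. Identifying monotone DNF formulas

**Theorem 1** (Angluin, 1988) *A deterministic algorithm exactly identifies any monotone DNF formula $\phi_*$ with $n$ variables and $m$ terms, using at most $m+1$ equivalence queries, at most $mn$ membership queries, and time polynomial in $m$ and $n$. It need not know $m$, and each of its hypotheses is a monotone DNF formula with at most $m$ terms.*

PROOF: Start with $\phi = \emptyset$ and repeat the following round.

1. Make an equivalence query with $\phi$. On *yes*, output $\phi$ and halt. Otherwise let $A$ be the counterexample.
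2. For $i = 1, \ldots, n$, replace $A$ by $A - \{x_i\}$ if that set is also a counterexample. Each test takes one membership query and one evaluation of $\phi$.
3. Replace $\phi$ by $\phi \oplus \{A\}$.

At the end of step 2, $A$ is a counterexample, so it contains a term $T$ that belongs to exactly one of $\phi$ and $\phi_*$. Since $A$ only shrinks, it was a counterexample containing $T$ throughout the step. Deleting a variable outside $T$ from such a set leaves a counterexample, because the formula with the term $T$ stays true and the other stays false. Hence no variable outside $T$ survived its turn, and $A = T$.

Step 3 therefore removes one element from $\phi \oplus \phi_*$. This set is initially $\phi_*$, so at most $m$ rounds get past step 1, which gives both query bounds. The set also remains inside $\phi_*$, so $\phi \subseteq \phi_*$. Thus $\phi$ has at most $m$ terms, and each round takes polynomial time. ■

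## 3. Initial hypotheses and wrong replies

The analysis of a single round assumed nothing about how $\phi$ was obtained. It therefore applies to a hypothesis supplied from outside, or to one damaged by earlier errors.

Call a reply *wrong* if it is an incorrect answer to a membership query, or an alleged counterexample that is not one. A repeated wrong reply is counted each time. We assume that *yes* to an equivalence query is always correct.

**Theorem 2** *Start the algorithm of Section 2 from any monotone DNF formula $\phi_0$, and let $d = |\phi_0 \oplus \phi_*|$. If at most $\ell$ replies are wrong, the algorithm exactly identifies $\phi_*$ using at most $d + 2\ell + 1$ equivalence queries and $(d+2\ell)n$ membership queries.*

PROOF: Suppose that $g$ rounds have been completed with no wrong reply, and $b \leq \ell$ with some wrong reply. As shown above, a round of the first kind decreases $|\phi \oplus \phi_*|$ by one. A round of the second kind adds or removes a single term, so it increases this quantity by at most one. Hence $0 \leq d - g + b$, and $g + b \leq d + 2\ell$. The algorithm must therefore halt within the stated bounds, and it halts only on *yes*. ■

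Harder forms of both problems have been studied. Goldsmith, Sloan, and Turán (2002) revise an initial formula with a number of queries only polylogarithmic in $n$. Angluin, Kriķis, Sloan, and Turán (1997) allow membership errors that persist when a query is repeated. Theorem 2 does not subsume either line of work.

## 4. Summary and remarks

Angluin's proof reduces each counterexample to a prime implicant and then invokes a bound on the number of prime implicants. Servedio's (2025) survey describes the same downward search. The shortest form of the argument known to us makes just one pass over the variables and appeals to the correspondence between minimal true assignments and the terms of the reduced formula. See Abasi, Bshouty, and Mazzawi (2014, Sections 2 and 4.1) for this reasoning, and Feldman, Sagiv, Shoham, and Wilcox (2021, Algorithm 6) for the one-pass algorithm. Table 1 compares that argument with ours.

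*Table 1.* The steps of the usual proof and what becomes of them.

| *usual proof* | *Section 2* |
|---|---|
| By induction on rounds, $\phi$ implies $\phi_*$, so every counterexample is positive. | Not needed. The two formulas play symmetric roles. |
| A variable that could not be deleted earlier cannot be deleted later, so the pass ends at a minimal true assignment. | Not needed. Rejected deletions are never examined. |
| Every minimal true assignment is a term of the target. | Replaced by choosing $T$ first and noting that everything else is deleted. |
| The term found is not already in $\phi$. | Part of the choice of $T$. |

The usual proof is already short, so the saving is modest in lines. The gain is that four separate claims become one, which is proved in four sentences from the definition of a monotone formula and holds with no assumption relating $\phi$ to $\phi_*$.

The contribution is this analysis. Started from the empty formula and given correct replies, our algorithm produces the same hypotheses as the known one-pass algorithm. Its two symmetric features also have precedents, which we credit from memory. Descending while the hypothesis and target continue to disagree appears in Bshouty's (2025) work on $d$-monotone functions. Correcting a hypothesis by adding one monomial modulo 2 is standard in learning sparse polynomials over $GF(2)$, for example in Bshouty (2019). We know of no earlier appearance of the proof in Section 2, although an argument this short may have been noticed before.

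## References

Abasi, H., Bshouty, N. H., & Mazzawi, H. (2014). On exact learning monotone DNF from membership queries. *Proceedings of the International Conference on Algorithmic Learning Theory* (pp. 111–124). Section numbers refer to arXiv:1405.0792.

Angluin, D. (1988). Queries and concept learning. *Machine Learning*, *2*, 319–342.

Angluin, D., Kriķis, M., Sloan, R. H., & Turán, G. (1997). Malicious omissions and errors in answers to membership queries. *Machine Learning*, *28*, 211–255.

Bshouty, N. H. (2019). *Almost optimal testers for concise representations.* arXiv:1904.09958.

Bshouty, N. H. (2025). *On exact learning of $d$-monotone functions.* arXiv:2502.01265.

Feldman, Y. M. Y., Sagiv, M., Shoham, S., & Wilcox, J. R. (2021). Learning the boundary of inductive invariants. *Proceedings of the ACM on Programming Languages*, *5* (POPL), Article 15. arXiv:2008.09909.

Goldsmith, J., Sloan, R. H., & Turán, G. (2002). Theory revision with queries: DNF formulas. *Machine Learning*, *47*, 257–295.

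Servedio, R. A. (2025). *The probably approximately correct learning model in computational learning theory.* arXiv:2511.08791.

Valiant, L. G. (1984). A theory of the learnable. *Communications of the ACM*, *27*, 1134–1142.
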